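# When ordinary potentials suffice: a dichotomy for perfect-recall influence diagrams with bounded arity and unrestricted domains, assuming FPT ≠ W[1]

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized variable elimination solves influence diagrams with piecewise-linear potentials over belief states, and it can be far faster than elimination with ordinary tables. We ask whether such potentials ever make a class of graphs tractable that would otherwise not be. Consider any recursively enumerable class of perfect-recall graphs in which chance and reward nodes have a bounded number of parents, with domain sizes and tables given in the input. We define a width for these graphs by a single backward sweep. If the width is bounded, the diagrams can be solved exactly in polynomial time with ordinary potentials. If it is unbounded, no algorithm solves them exactly in polynomial time unless FPT = W[1]. Under these assumptions, ordinary potentials therefore suffice wherever the graph guarantees that generalized variable elimination is polynomial, even under its best elimination order.

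**Keywords:** Influence diagram; Variable elimination; Belief state; Treewidth; Parameterized complexity

## 1. Introduction

An influence diagram [2,3] describes a decision problem by a graph and a collection of tables. The traditional variable elimination algorithm solves it with *ordinary potentials*, which are tables indexed by the values of variables. Its cost is determined by the graph, the domain sizes, and the elimination order, and the constraints on that order often make the cost prohibitive.

Hansen [1] relaxed these constraints. His generalized variable elimination algorithm can eliminate a decision while unobserved variables remain, by representing a potential as a maximum of linear functions of a belief state. It includes value iteration for finite-horizon partially observable Markov decision processes (POMDPs) as a special case. It solves in under a second a maze problem for which the traditional algorithm faces $52^{10}$ histories.

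Two explanations of such a speedup are possible. The new potentials may exploit a property of the graph that ordinary potentials cannot exploit. Or they may exploit a property of the particular tables, which lets most linear functions be pruned. We ask whether the first explanation is ever enough to turn an intractable problem into a tractable one: *is there a class of graphs on which belief states guarantee polynomial time, while ordinary potentials do not?*

Hardness results for particular shapes of graph [4–6] cannot answer this question, since it concerns every class. Nor is it enough to compare two given algorithms, since each has avoidable inefficiencies. We answer it by determining all of the tractable classes.

Our setting is exact evaluation under perfect recall. Domain sizes are part of the input, and chance and reward nodes have a bounded number of parents. We gather the decisions into *blocks* that can be made simultaneously, give each block a *context* of relevant information, and define a width from the result. Bounded width yields a polynomial algorithm with ordinary potentials (Theorem 1). For a recursively enumerable class, unbounded width rules out every polynomial algorithm unless FPT = W[1] (Theorem 3). So in this setting the answer to our question is no. The classification does not cover fixed domain sizes or additive approximation.

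The algorithm arranges known ideas, which we credit in Section 6.1. The main contribution is the proof that no further idea can enlarge the family of tractable classes. The obstacle is that a reduction cannot write a table for a decision node. It must make the decision maker want to behave as required, using whatever paths the given graph offers, even when many of these paths share a node. We show how to do so while enlarging the domains by only a polylogarithmic factor for each fixed graph (Theorem 2).

Section 2 gives background. Section 3 defines the width, and Section 4 gives the algorithm. Section 5 proves the lower bound. Section 6 discusses earlier work and the limits of the result.

## 2. Background

### 2.1. Influence diagrams

The *graph* $G$ of an influence diagram is acyclic and has chance, decision, and reward nodes. Reward nodes are leaves. The *arity* of $G$ is the largest number of parents of a chance or reward node. Decisions may have any number of parents.

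An *instance* adds a finite domain for each chance and decision node, a rational conditional probability table for each chance node, and a rational table for each reward node. We let $n$ denote its size when all domains and tables are written out. The task is to maximize the expected sum of the rewards. The optimum is the maximum expected utility (MEU).

**Perfect recall.** A node is *visible* if it is a decision or an observed chance node. The visible nodes have a linear order $\prec$, and each decision knows exactly the visible nodes before it. We treat this order, and all the informational arcs it implies, as part of $G$. Thus a decision is never an ancestor of a node that precedes it. A chance node, by contrast, may be observed after its descendants.

### 2.2. Separation and treewidth

Two nodes are *d-connected* given a set $Z$ if they are joined by a walk whose interior nodes lie in $Z$ exactly at those positions where two arrowheads meet. The walk may repeat nodes. In a Bayesian network, sets of nodes that are not d-connected given $Z$ are conditionally independent given $Z$ [7,8].

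The *moral graph* of a directed graph joins every two nodes that belong to a common family, meaning a node together with its parents. Variable elimination with ordinary potentials performs each of the following tasks in time $n^{O(w+1)}$, including the search for an elimination order [3,9]:

- tabulating a conditional expectation given $O(w)$ variables, in a Bayesian network whose moral graph has treewidth at most $w$;
- maximizing a sum of tables whose domains are cliques in a graph of treewidth at most $w$.

### 2.3. Parameterized complexity

Deciding whether an $N$-vertex graph has a $k$-clique is W[1]-complete [10]. So unless FPT = W[1], it cannot be done in time $f(k)N^{O(1)}$ for a computable $f$. We also use the excluded grid theorem: for every $k$, every graph of sufficiently large treewidth has the $k\times k$ grid as a minor [11].

## 3. Blocks, contexts, and width

We sweep backward through the visible nodes, moving each decision earlier until it meets an observation that matters to it. The sweep maintains a working graph $G'$, an initial segment $P$ of the visible nodes called the *past*, and a set $O$ of *open* decisions. Decisions in $P\cup O$ have no parents in $G'$. All other decisions are *closed*.

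### 3.1. Groups and links

**Definition 1.** Two open decisions are *coupled* if they have a common reward descendant in $G'$. A *group* is a connected component of the resulting coupling graph. For a group $B$, we let $\mathcal R(B)$ denote its set of reward descendants.

**Definition 2.** Write $\Rightarrow$ for a directed path in $G'$. A *link* from $c\in P$ to a reward node $R$ is either a path $c\Rightarrow R$ or a sequence of paths

$$c\Rightarrow K_1\Leftarrow X_1\Rightarrow K_2\Leftarrow\cdots\Rightarrow K_s\Leftarrow X_s\Rightarrow R,\qquad s\ge1. \tag{1}$$

Here $K_1,\dots,K_s\in P$, and all other nodes after the initial $c$ lie outside $P$. The paths may overlap, and the first path in (1) may have length zero, so that $K_1=c$. The *context* $C(B)$ of a group $B$ is the set of nodes in $P$ that have a link to $\mathcal R(B)$.

**Lemma 1.** *In $G'$, no node of $P\setminus C(B)$ is d-connected to $\mathcal R(B)$ given $C(B)\cup B$.*

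**Proof.** Suppose there is a connecting walk. Take the last position on it that holds a node $c\in P$ and is not a meeting of two arrowheads. The first position qualifies, so such a position exists, and $c\notin C(B)$. Arrowheads cannot meet in $B$, whose members have no parents. The rest of the walk is therefore a link from $c$, which is a contradiction. □

### 3.2. The backward sweep

**Algorithm 1: Backward sweep.**

1. Let $G'$ be $G$ without its informational arcs. Let $P$ contain all visible nodes, and let $O=\emptyset$.
2. For each visible node $V$, from last to first:
   - If $V$ is a decision, move it from $P$ to $O$.
   - If $V$ is a chance node, compute the groups and their contexts. *Close* every group $B$ with $V\in C(B)$: remove it from $O$, and add arcs from $C(B)$ to each of its members. Then remove $V$ from $P$.
3. Close the remaining groups, with empty contexts.

A closed group is called a *block*, and its context is the one it had when it was closed. The final working graph is denoted $G^*$. It is a subgraph of $G$.

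Let $Y_1\prec\dots\prec Y_q$ be the chance nodes at which blocks are closed. *Round $i$* consists of the blocks closed at $Y_i$, and $P_i$ consists of the visible nodes up to and including $Y_i$. Round 0 consists of the blocks closed in step 3, with $P_0=\emptyset$. Thus later rounds are closed first.

**Lemma 2.** *Let $B$ be a block of round $i$.*

*(a) $C(B)\subseteq P_i$, and $Y_i\in C(B)$ if $i\ge1$.*

*(b) No decision of round $i$ or later lies in $P_i$ or is an ancestor in $G$ of a node of $P_i$.*

*(c) $B$ has the same descendants in $G^*$ as when it was closed. In particular, no reward descends from two blocks of one round.*

*(d) Apart from the starting node, any decision on a directed path of $G^*$ out of $B$, or on a link for $B$, belongs to a later round. On a link, it can occur only on the path that ends in the reward.*

**Proof.** Part (a) holds by construction. The decisions in (b) follow every node of $P_i$ in the order $\prec$, which proves (b). Arcs added from the closing of round $i$ onward start in $P_i$, which contains no descendant of $B$. This proves (c).

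For (d), a decision that has a parent just before round $i$ is closed must belong to a later round. On a link, only $c$ and the $X_u$ can lack an incoming arc. Each $K_u$ lies in $P_i$ and has a parent, so it is a chance node. Finally, a decision outside $P_i$ cannot be an ancestor of any $K_u$. □

### 3.3. Width

**Definition 3.** For a reward node $R$, let $M_R$ be the moral graph of the part of $G^*$ formed by $R$ and its ancestors. The *width* $w(G)$ is the largest treewidth among the graphs $M_R$ and the coupling graphs of the blocks.

A nonempty context is a clique in some $M_R$, together with a member of its block. So contexts have at most $w(G)$ nodes. The members of a block that are ancestors of one reward form a clique in the coupling graph, so there are at most $w(G)+1$ of them.

**Example: Markov decision processes.** In a completely observable process, each decision is a block whose context is the current state, and the width is 2. In a POMDP with $T$ stages, the context of the last decision is the whole history, and the width is at least $2T-1$.

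**Example: A star of decisions.** A hidden node $X$ has an observed child $Y$, which is followed by decisions $D_1,\dots,D_m$. The rewards are $R_j(X,D_j,D_m)$ for $j<m$. Both traditional and generalized variable elimination must eliminate $D_m$ before the other decisions, creating a potential indexed by all of them. The sweep finds one block, with context $\{Y\}$ and a star as its coupling graph. The width is 3.

## 4. Block elimination

Block elimination computes policies during the sweep. When a block is closed, it receives a table that maps each value of its context to values of its members. From then on, its members are treated as deterministic chance nodes.

**Theorem 1.** *Every instance has an optimal strategy in which the members of each block $B$ are functions of $C(B)$. Such a strategy, and the MEU, can be computed with ordinary potentials in time $n^{O(w(G)+1)}$.*

**Proof.** Associate a decision problem with each moment of the sweep. In it, closed decisions follow their tables, decisions in $P$ know their predecessors, and open decisions know $P$. We show that its MEU never changes.

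*Passing a decision.* The decision $V$ is the last node of $P$, and is chosen as a function of $P\setminus\{V\}$. The open decisions therefore lose nothing by knowing only $P\setminus\{V\}$.

*Passing a chance node.* Make $G'$ a Bayesian network by giving uniform distributions to the decisions in $P\cup O$. For a group $B$ and $R\in\mathcal R(B)$, let $E_R(\mathbf c,\mathbf b)$ be the expectation of $R$ in this network given $C(B)=\mathbf c$ and $B=\mathbf b$. Set it to zero where it is undefined.

Now fix arbitrary policies for the decisions in $P$, and a value $\mathbf p$ of $P$ that has positive probability. Suppose $B$ responds with $\mathbf b$. The conditional expectation of $R$ is then $E_R(\mathbf c,\mathbf b)$, where $\mathbf c$ is the restriction of $\mathbf p$ to $C(B)$. Indeed, the policy factors cancel under this conditioning, $R$ has no open ancestor outside $B$, and Lemma 1 removes the rest of $\mathbf p$.

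The sets $\mathcal R(B)$ are disjoint, and the other rewards are unaffected by open decisions. Hence it is optimal for each group to use

$$\delta_B(\mathbf c)\in\arg\max_{\mathbf b}\sum_{R\in\mathcal R(B)}E_R(\mathbf c,\mathbf b), \tag{2}$$

whatever the earlier policies are. We fix this table for each group that is closed at $V$. For the other groups, (2) does not depend on $V$, so they lose nothing when $V$ leaves $P$. The same argument applies to step 3.

*Running time.* Let $w=w(G)$. When $B$ is closed, $E_R$ depends on at most $2w+1$ variables. Computing it involves only $R$, $C(B)$, and their ancestors in $G'$, whose moral graph is a subgraph of $M_R$. For each of the at most $n^w$ values of $\mathbf c$, the maximization in (2) takes place on the coupling graph of $B$. Finally, the MEU is the sum of the expectations of the rewards in $G^*$, each computed on its own $M_R$. All of these are tasks from Section 2.2. Only tables of zeros and ones pass from one block to the next, so bit lengths do not accumulate. □

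## 5. Necessity of bounded width

We first allow a reduction to demand that decisions make true statements about their contexts. We then show that rewards can enforce these demands on any graph. With this tool, each source of large width gives a short reduction from the clique problem.

Fix $G$, let $N$ be a size parameter, and put $\ell=\lceil\log_2N\rceil+2$. A quantity is *small* if it is at most $\ell^{f(G)}$ for a computable function $f$. A sum or product of small quantities is small, provided the number of terms is bounded in terms of $G$. A small quantity is at most $g(G)N$ for some computable $g$.

### 5.1. Safety problems

**Definition 4.** A *safety problem* on $G$ gives each chance and reward node a private *seed*, uniform on a finite set. The value of a chance node is a given function of its parents and its seed. A reward node raises an *alarm*, or does not, as a given function of its parents and its seed. A strategy chooses the decisions of round $i$ as a function of the values of $P_i$.

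The rounds from some point onward may be *certified*. For each block $B$ in a certified round:

- each $c\in C(B)$ has a list of Boolean functions of its value, called *features*;
- there is a nonempty set $Z_B$ of *certificates*, each asserting values for some of these features;
- the value of each member consists of a certificate and a private part, and all members must use the same certificate;
- using a certificate with a false assertion is an alarm.

The problem is *safe* if some strategy raises no alarm for any values of the seeds. It has *exponent* $a$ if its feature lists are small, and each domain and seed set has size at most $N^a$ times a small quantity.

A problem with no certified rounds defines an instance on $G$, in which each reward is minus the probability of its alarm. The problem is safe if and only if the MEU is zero. One direction holds because round $i$ follows $P_i$ in $G$. The other follows from Theorem 1 and Lemma 2(a).

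### 5.2. Messages and probes

We can send a message from a small set along a directed path of $G^*$ whose interior decisions are certified. Each interior node stores the message in a new component of its value. The last node may use the message without storing it.

A chance node simply copies the message from its predecessor. For a decision in a block $B'$, we replace each certificate $z\in Z_{B'}$ by pairs $(z,\mu)$, one for each possible message $\mu$. The pair makes the assertions of $z$ and also asserts that the preceding node holds $\mu$.

Large values are transmitted by sampling. Let $\varphi_1,\dots,\varphi_L$ be a small list of Boolean functions of the value of a node $v$. A *probe* of $v$ is the message $(j,\varphi_j(v))$, where $j$ is a new uniform seed. It is produced by the node that follows $v$ on the path.

- If that node is a chance or reward node, it draws $j$ itself.
- If it is a decision of round $i'$, then $Y_{i'}$ draws and stores $j$. The extended certificate $(z,(j,\beta))$ asserts that $Y_{i'}$ holds $j$ and that $\varphi_j(v)=\beta$. Both nodes are in the context of that decision, by Lemma 2(a).

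In every case exactly one extension of a true certificate is true. Thus messages can always be delivered without an alarm, and any strategy that avoids alarms delivers them correctly. Different messages use different components, so their paths may overlap freely.

### 5.3. Enforcing certificates

**Theorem 2.** *Fix $a$ and a bound on the arity. In time $g(G)N^{O(1)}$, for a computable $g$, a safety problem of exponent $a$ can be transformed into one of exponent $a$ with no certified rounds. The new problem is safe if and only if the original is.*

**Proof.** We remove certification from the earliest certified round, say round $i$, and repeat. For a block $B$ of this round, the members may now name different certificates, and false assertions no longer raise an alarm by themselves. Each member also outputs a residue $\pi_c$ for every $c\in C(B)$, with a modulus given below. All old functions and features read only the old components. We add two kinds of test. By Lemma 2(d), all their paths can carry messages.

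*Agreement test.* Name the certificates of $B$ by bit strings of equal, small length. For each coupled pair of members, send a probe of each member's string to a common reward descendant. That node raises an alarm if the probes have the same index and different bits.

*Truth test.* Let $c\in C(B)$ have features $\varphi_1,\dots,\varphi_L$. Put $t=2L+2$, and work modulo $M=2t+1$. Define

$$S(c)=\{0,t\}\cup\{2j+\varphi_j(c):1\le j\le L\},$$

$$A(z)=\{0,1,\dots,t\}\setminus\{2j+1-\beta: z\text{ asserts }\varphi_j(c)=\beta\}.$$

The assertions of $z$ about $c$ are true exactly when $S(c)\subseteq A(z)$.

Choose a link from $c$ to some $R\in\mathcal R(B)$. Along its first path, send a uniformly random element $m\in S(c)$. This is a probe of $c$ with two extra indices, which stand for $0$ and $t$. If the first path has length zero, then $c=K_1$ is a chance node and draws $m$ itself.

If the link has the form (1), each $X_u$ draws a uniform *pad* $r_u$ modulo $M$ and sends it along both of its paths. The node $K_u$ stores only the difference

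$$k_u=r_u-r_{u-1},\qquad\text{where } r_0=m.$$

The reward node receives $r=r_s$. For a link $c\Rightarrow R$, put $s=0$, so that it receives $r=m$. In both cases,

$$r=m+k_1+\dots+k_s. \tag{3}$$

Choose a member $D$ that is an ancestor of $R$, and let $z$ and $\pi_c$ be its outputs. Send to $R$ a probe of $D$ whose index $x$ ranges over the residues modulo $M$, and whose bit tells whether $x-\pi_c\in A(z)$. The node $R$ raises an alarm if $x=r$ and the bit is zero.

*Size.* The number of tests is bounded in terms of $G$. They multiply domains, seed sets, and certificate sets by small factors, and add a small number of features. This remains true after all rounds are treated. The exponent is unchanged, and bounded arity lets us write all tables in the stated time.

*If the old problem is safe, so is the new one.* Apply a safe strategy to the old components, and deliver all messages correctly. In round $i$, set $\pi_c=k_1+\dots+k_s$, which is known because every $K_u$ lies in $P_i$. The members agree. By (3), $r-\pi_c=m\in S(c)\subseteq A(z)$. So no test raises an alarm.

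*If the new problem is safe, so is the old one.* Fix a strategy $\sigma$ that raises no alarm. Call a run a *reference run* if every pad is zero, every element $m$ is zero, and every probe of a member has a fixed default index. The old seeds are arbitrary. In a reference run all the $k_u$ are zero.

The $k_u$ are the only new components stored in $P_i$. This follows from Lemma 2(b), the definition of a link, and the fact that $Y_{i'}\notin P_i$ for $i'>i$. Old components of chance nodes depend only on old components and old seeds. Decisions that lie in $P_i$ or are its ancestors belong to earlier rounds, which see only part of $P_i$. Induction along a topological order therefore gives the following property.

> Starting from a reference run, any change of the new seeds that keeps every $k_u$ zero leaves the values of $P_i$ unchanged. It therefore leaves the outputs of round $i$ unchanged.

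Later rounds may react to such a change, but they still deliver all messages correctly, since $\sigma$ raises no alarm.

Consider any reference run. If two coupled members named different certificates, we could set both indices of their agreement test to a position where the names differ, causing an alarm. Since the coupling graph of $B$ is connected, all its members name the same certificate $z$.

Next consider the truth test for $c$, and any $m\in S(c)$. Select this $m$, set all pads of the test to $m$, and set $x=m$. Every $k_u$ remains zero, and $r=m$. As there is no alarm,

$$S(c)-\pi_c\subseteq A(z)\subseteq\{0,1,\dots,t\}\pmod M.$$

Taking $m=0$ shows that $-\pi_c$ is congruent to some $d\in\{0,\dots,t\}$. Taking $m=t$, and using $t+d<M$, gives $d=0$. Hence $S(c)\subseteq A(z)$. So in every reference run, each block of round $i$ uses a single true certificate.

It remains to define a strategy for the old problem. In a reference run, rounds up to $i$ see only constant new components. Every new component seen by a later round is either constant or determined by the outputs of round $i$, which that round can recompute from $P_i$. Each round can thus fill in the new components, consult $\sigma$, and discard the new components of the answer. The resulting runs are the old parts of the reference runs. They raise no old alarm, and they meet the requirements of round $i$. □

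### 5.4. Three sources of hardness

Let $\Gamma$ be a simple graph with at least one edge and with $N$ vertices, named by $\ell$-bit strings. Let $k\ge2$. We use a standard encoding of cliques on a grid, in the manner of Grohe [12].

**Grid system.** Each cell $p$ of the $k\times k$ grid has a set $T_p$ of pairs of vertices. On the diagonal these are the pairs $(u,u)$. Elsewhere they are the pairs of adjacent vertices. Neighboring cells in a row must agree in the first coordinate, and neighboring cells in a column must agree in the second. This system is solvable exactly when $\Gamma$ has a $k$-clique.

The system can be placed on any graph with a $k\times k$ grid minor. Give each vertex in the connected set that represents $p$ a variable with domain $T_p$. Require equality along the edges inside that set. Impose each grid constraint on one edge between the corresponding sets. Every constraint then equates two strings of at most $2\ell$ bits.

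**Covering form.** We also use a standard conversion of bitwise equality into covering (see, e.g., [13]). Let $\Omega$ have an element $(p,p',j,\beta)$ for each grid edge $pp'$, each position $j$ of the compared coordinate, and each bit $\beta$. A value of $p$ *covers* this element if its $j$th bit is $\beta$. A value of $p'$ covers it if its $j$th bit is $1-\beta$. No other cell covers it. An assignment covers all of $\Omega$ exactly when it solves the grid system, and $|\Omega|=O(k^2\ell)$.

**Lemma 3.** *In each of the following cases, we can construct a safety problem on $G$ whose answer determines whether $\Gamma$ has a $k$-clique.*

*(i) Some context has at least $2k^2$ nodes. The exponent is 2.*

*(ii) Some coupling graph has a $k\times k$ grid minor. The exponent is 2.*

*(iii) All context sizes and coupling treewidths are at most $\kappa$, and some $M_R$ has a $k\times k$ grid minor that avoids $R$ and the decisions of round 0. The exponent is $4\kappa+4$.*

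**Proof.** All rounds are certified. Unless stated otherwise, a node has one value, and a block has one certificate, which asserts nothing.

*Case (i).* Let $B$ be the block, in round $i$. Its context contains either $k^2$ chance nodes or $k^2$ decisions. Label them $c_p$, one for each cell. The features of $c_p$ tell which elements of $\Omega$ it covers.

If they are chance nodes, make them independent, with $c_p$ uniform on $T_p$. For each $\omega\in\Omega$, give $B$ a certificate asserting that no $c_p$ covers $\omega$. A true certificate always exists exactly when no assignment covers $\Omega$. So the problem is safe exactly when there is no clique.

If they are decisions, let the private part of $c_p$ range over $T_p$, and make $Y_i$ uniform on $\Omega$. For each $\omega$ and $p$, give $B$ a certificate asserting that $Y_i=\omega$ and that $c_p$ covers $\omega$. By Lemma 2(b), the $c_p$ belong to earlier rounds. They do not see $Y_i$, which is the only random node, so their values are constants. The problem is safe exactly when some assignment covers $\Omega$, that is, when there is a clique.

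*Case (ii).* Place the grid system on the coupling graph, using the private parts of the members as its variables. For each constraint, send probes of the two strings to a common reward descendant. It raises an alarm if they have the same index and different bits. No message or probe index is stored in the past of the block, so the block chooses a constant assignment. Every pair of indices can occur. The problem is therefore safe exactly when there is a clique.

*Case (iii).* Place the grid system on $M_R$, and let $x_v$ be the variable at node $v$. We make these variables independent and uniform. A chance node draws its own variable. For a decision $v$ of round $i\ge1$, the node $Y_i$ draws and stores $x_v$. By Lemma 2(c) and the bound on coupling treewidth, each $Y_i$ does this for at most $\kappa+1$ decisions.

Assign each constraint to a node of $M_R$ whose family in $G^*$ contains both ends of its edge. Give each node of $M_R$ a flag, equal to 1 exactly when its assigned constraints hold and its parents' flags are all 1. Chance nodes and $R$ compute their flags directly.

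For a block with members in $M_R$, a certificate lists the variables and flags of the context nodes, together with the variables of those members. It asserts, bit by bit, that the list is correct. Exactly one certificate is true, and it determines the members' variables and flags. All domains meet the stated exponent.

Let $R$ raise an alarm when its flag is 1. Every node of $M_R$ has a directed path to $R$, so this happens exactly when all constraints hold. The problem is safe exactly when there is no clique. □

### 5.5. The dichotomy

**Theorem 3.** *Assume FPT ≠ W[1]. Let $\mathcal G$ be a recursively enumerable class of perfect-recall influence diagram graphs of bounded arity. For instances with graph in $\mathcal G$ and arbitrary finite domains, the following are equivalent.*

1. *The width is bounded on $\mathcal G$.*
2. *The MEU can be computed in polynomial time.*
3. *When all rewards are nonpositive, whether the MEU is zero can be decided in time $f(G)n^{O(1)}$ for a computable $f$.*

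**Proof.** Theorem 1 shows that 1 implies 2, and 2 clearly implies 3. Suppose that 3 holds and the width is unbounded.

If context sizes are unbounded, then for every $k$ some graph of $\mathcal G$ satisfies case (i) of Lemma 3. If coupling treewidths are unbounded, the excluded grid theorem gives the same conclusion for case (ii).

Otherwise both are bounded by a constant $\kappa$, and the treewidth of the graphs $M_R$ is unbounded. Deleting $R$ and the decisions of round 0 removes at most $\kappa+2$ nodes from $M_R$. So for every $k$, some graph of $\mathcal G$ satisfies case (iii).

Fix the case that applies. Given $(\Gamma,k)$, enumerate $\mathcal G$ until a suitable graph $G$ appears. This graph, and the time taken to find it, depend only on $k$. Apply Lemma 3 and then Theorem 2. The exponent and the arity are constants, so we obtain an instance of size $g(k)N^{O(1)}$ with nonpositive rewards. Whether its MEU is zero determines whether $\Gamma$ has a $k$-clique. Statement 3 now gives FPT = W[1], a contradiction. □

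We can now answer the question posed in the introduction.

**Corollary 1.** *Under the assumptions of Theorem 3, suppose there is a polynomial $h$ such that every instance on $\mathcal G$ has some permitted elimination order under which generalized variable elimination finishes in $h(n)$ steps. Then block elimination solves every instance on $\mathcal G$ in polynomial time, using only ordinary potentials.*

**Proof.** Run generalized variable elimination under all permitted orders in parallel, and stop when one run finishes. Its answer is the MEU [1, Theorem 7]. There are at most $|G|!$ orders, where $|G|$ is the number of nodes. So statement 3 of Theorem 3 holds, the width is bounded, and Theorem 1 applies. □

The converse fails, as the star of decisions in Section 3.3 shows.

## 6. Discussion

### 6.1. Relation to earlier work

The ingredients of block elimination have a long history. Contexts are the requisite observations studied by Shachter [7], Nielsen and Jensen [14], and Lauritzen and Nilsson [15]. Reordering decisions and treating additive rewards separately appear in several forms [14,16–18]. The closest is the work of Pralet, Schiex, and Verfaillie [17], who rewrite the elimination expression to obtain a smaller width. These results are upper bounds. Theorem 3 shows that, in our setting, one combination of these ideas reaches every tractable class.

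Lower bounds that apply to arbitrary classes of graphs are known for constraint satisfaction [12], Bayesian networks [19], and quantified conjunctive formulas [20]. We follow the pattern of Grohe's theorem [12], and we know of no earlier classification of this kind for perfect-recall influence diagrams. The additional difficulty is that informational arcs carry no tables in which constraints could be written.

Passing a parity along a d-connecting path is a classic device for proving the completeness of d-separation [21]. Van Merwijk, Carey, and Everitt [22] construct tables under which a requisite observation has positive value, with later decisions induced to relay information. Theorem 2 builds on both ideas. It must also enforce the behavior of all blocks at once, and it cannot afford to copy a large value for every path through a node. Random probes, with indices that remain hidden behind the pads, meet both requirements.

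### 6.2. The role of belief states

Corollary 1 does not diminish the speedups reported by Hansen [1]. It identifies their source. On a class of unbounded width, a polynomial guarantee must rest on something beyond the graph, such as the tables or the domain sizes. The maze problem is a case in point: its graph has large width, while its tables leave few undominated linear functions. On a class of bounded width, polynomial time is already available without belief states. They may still improve the degree of the polynomial.

### 6.3. Extensions

**Fixed domain sizes.** Theorem 3 needs unrestricted domains. Consider decisions $D_1,\dots,D_m$, followed by an observed chance node $Y$ without parents and a last decision $D_0$. Let the rewards be $R_0(Y,D_0)$ and $R_j(D_j,D_0)$ for $1\le j\le m$. The context of $D_0$ has $m+1$ nodes, so the width is unbounded.

If domains have size at most $s$, however, we can enumerate the at most $s^s$ maps from $Y$ to $D_0$. For each map, every $D_j$ can be optimized separately. This takes polynomial time for fixed $s$. Enumerating conditional plans can therefore help on small domains, and the classification for that case remains open.

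**Sharper bounds.** We have separated polynomial from superpolynomial time, but have not determined the best exponent as a function of the width. Classes of unbounded arity and additive approximation also lie outside Theorem 3.
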